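# Normalized Gradient Descent on Convex–Concave Saddles: Escape Times Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time normalized gradient descent (NGD) is known to leave a sufficiently small ball of radius $r$ about a non-degenerate saddle point in time $O(\sqrt\kappa\,r)$, where $\kappa$ is the condition number of the Hessian. This paper removes the condition number, the non-degeneracy and the smallness of $r$ in regions where the objective is convex in one block of variables and concave in the other. It is shown that (i) for every such $C^1$ function of $d$ variables, a path that descends at a uniform angle has length at most a constant times its diameter, with a constant depending only on $d$ and the angle; and (ii) if the objective is a polynomial of degree $D$ that is convex–concave on a product domain containing the concentric ball of radius $3r$, then an uninterrupted stay of NGD in a ball of radius $r$ lasts at most $C_D\sqrt d\,r$. The order $\sqrt d$ is optimal. Both statements fail if convexity–concavity is replaced by invertibility of the Hessian at every point.

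## I. Introduction

For a continuously differentiable function $f$ of $d$ variables, gradient descent (GD) and normalized gradient descent (NGD) are the differential equations
$$\dot z=-\nabla f(z) \tag{1}$$
and
$$\dot z=-\frac{\nabla f(z)}{\|\nabla f(z)\|}. \tag{2}$$
They have the same orbits, and NGD moves at unit speed. The time NGD needs to cross a region is therefore the length of a gradient trajectory.

Murray, Swenson and Kar [1] proved that NGD spends time at most $5\sqrt\kappa\,r$ in a ball of radius $r$ about a non-degenerate saddle point. Their theorem requires $r$ to be so small that $f$ is well approximated by its quadratic part. As the saddle degenerates, the bound diverges and the admissible radius may shrink to zero. Yet flat and badly conditioned saddles are the ones at which GD is slowest, and at which normalization has the most to offer.

The same authors observed that for quadratic functions the time is at most $2\sqrt d\,r$, whatever the value of $\kappa$. They suggested that a bound $C\sqrt d\,r$ might hold in general. We study this question at a fixed radius, where $f$ need not resemble any quadratic. Our only structural hypothesis is that $f(x,y)$ is convex in $x$ and concave in $y$. This holds near every non-degenerate saddle of a $C^2$ function, and near many degenerate ones.

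Informally, our results are as follows.

**Main Result 1** (Theorems 6 and 11): On a convex–concave function, every path that descends at a uniform angle has length at most a constant times its diameter. The constant depends on the dimension and the angle, and not on the function. This covers NGD, signed gradient flow, and discrete-time GD with steps at most $1/L$ when $\nabla f$ is $L$-Lipschitz. If the convex–concave region contains a ball of radius $2r$, then the total time NGD spends in the concentric ball of radius $r$, counting all returns, is at most $C(d)\,r$.

**Main Result 2** (Theorem 10): Suppose $f$ is a polynomial of degree $D$ whose convex–concave region contains a ball of radius $3r$. Then an uninterrupted stay of NGD in the concentric ball of radius $r$ lasts at most $C_D\sqrt d\,r$, regardless of the coefficients. This is the order suggested in [1], and it cannot be improved. For strongly convex–concave functions with Lipschitz gradient we also obtain a bound of order $\sqrt{1+\log\kappa}\;r$, where $\kappa$ now measures conditioning over the whole ball.

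**Main Result 3** (Proposition 5): Non-degeneracy cannot replace convexity–concavity. There are quartic polynomials with an everywhere invertible Hessian and a single critical point, a saddle, for which NGD stays exponentially long in a ball of radius $O(\sqrt d)$ about that point. If the degree is unrestricted, no uniform bound holds even for $d=4$.

**Literature Review**: Continuous-time NGD and signed gradient flow were introduced by Cortés [2]. There are two standard ways to bound the length of a gradient trajectory.

The first uses convex sublevel sets. Manselli and Pucci [3] bounded the length of steepest descent curves of quasi-convex functions by a dimensional constant times the diameter. This was extended to self-contracted curves and sequences [4], to arbitrary norms [5], and to relaxed notions of self-contraction [6]. Near a saddle neither the sublevel sets nor the superlevel sets are convex, so these results do not apply directly.

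The second uses the Kurdyka–Łojasiewicz inequality [7]. The proof in [1] is of this type. For polynomials of fixed degree, D'Acunto and Kurdyka [8] obtained bounds that are independent of the coefficients but exponential in $d$. The inequality can fail for smooth convex functions [9], and hence for convex–concave ones.

The closest quantitative work is that of Gupta, Balakrishnan and Ramdas [10]. They found the order $\min\{\sqrt d,\sqrt{\log\kappa}\}$ for convex quadratics, and gave bounds at least exponential in $d$ for general quasi-convex functions. The exit-time estimates of [11] for discrete GD depend on the conditioning and the initial point. The avoidance theorems of [12], [13] require a negative Hessian eigenvalue. Convex–concave functions are usually studied under descent in $x$ and *ascent* in $y$ [14]. Those dynamics are different from ours, and cycle forever already for $f=xy$.

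Our proofs borrow several devices. Integrating the support function of a growing convex hull goes back to [3], and induction on the dimension is used in [5]. Estimate (14) below is a counterpart of a classical energy estimate for convex flows [15]. Lemma 15 is a form of the frequency envelopes of [16], and the determinant argument for polynomials is the elliptical potential argument of online learning [17].

**Organization**: Section II fixes notation. Section III gives examples and explains the main idea. Section IV states the general length bound, Section V the escape-time bounds, and Section VI their consequences for convergence. All proofs are in Section VII.

## II. Preliminaries

We write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$ and $d=m+n$. Either $m$ or $n$ may be zero.

- $\|\cdot\|$ is the Euclidean norm.
- $B_r(z^*)$ is the open ball of radius $r$ about $z^*$. The center need not be a critical point unless we say so.
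- $\nabla_xf$ and $\nabla_yf$ are the two blocks of $\nabla f$.
- The length of a sequence $z_0,\dots,z_N$ is $\sum_k\|z_{k+1}-z_k\|$.
- A solution of (2) is a $C^1$ curve that avoids critical points and satisfies (2). Uniqueness is not assumed.

Except in Proposition 5, we make the following assumption.

**Assumption 1.** The set $\Omega=X\times Y$ is a product of open convex sets $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$. On $\Omega$, the function $f$ is $C^1$, convex in $x$ and concave in $y$.

**Definition 2** (Descent Paths). Let $c\in(0,1]$. A sequence of non-critical points $z_k\in\Omega$ is a *$c$-descent sequence* if, for every step,
$$f(z_k)-f(z_{k+1})\ge c\,\max\{\|\nabla f(z_k)\|,\|\nabla f(z_{k+1})\|\}\,\|z_{k+1}-z_k\|. \tag{3}$$
An absolutely continuous curve $z:[0,T]\to\Omega$ that avoids critical points is a *$c$-descent curve* if $\langle\nabla f(z),\dot z\rangle\le-c\|\nabla f(z)\|\|\dot z\|$ almost everywhere.

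A sequence $x_0,\dots,x_N$ is *self-contracted* if $\|x_k-x_i\|\le\|x_j-x_i\|$ whenever $j\le k\le i$. Let $\Lambda_m$ be the least constant such that every self-contracted sequence in $\mathbb R^m$ has length at most $\Lambda_m$ times its diameter, with $\Lambda_0=0$. This constant is finite [4].

## III. Convex–Concave Saddles: Examples and Intuition

### A. Examples

**Example 3.** Every quadratic function satisfies Assumption 1 on $\mathbb R^d$ after a rotation. So does every $C^2$ function near a non-degenerate saddle, with $x$ and $y$ ranging over the positive and negative eigenspaces of the Hessian. Further examples are Lagrangians of differentiable convex programs, with positive multipliers for the inequality constraints, and the functions
$$f(x,y)=\sum_i\langle a_i,x\rangle^4-\sum_i\langle b_i,y\rangle^4+\langle x,Ay\rangle .$$
In the last example the Hessian at the origin may be singular, or zero.

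**Example 4.** Let $f=\frac12\sum_{i=1}^m2^ix_i^2-\frac12y^2$. Start GD at $x_i=r/(2\sqrt m)$ with $y$ small. During the time interval $[2^{-i},2^{1-i}]$, the coordinate $x_i$ moves by $(e^{-1}-e^{-2})r/(2\sqrt m)$. These intervals do not overlap, so NGD stays in $B_r(0)$ for time at least $\sqrt m\,r/10$. Here $d=m+1$ and $\kappa=2^m$. Thus the orders $\sqrt d$ and $\sqrt{\log\kappa}$ cannot be improved (cf. [1], [10]).

The next result shows that a hypothesis beyond non-degeneracy is needed.

**Proposition 5** (Non-Degeneracy Is Not Enough). *Let $k,p\ge2$ be integers. There is a polynomial of degree $2p$ on $\mathbb R^{2k}$ with the following properties. Its Hessian determinant is a non-zero constant. Its only critical point $z^*$ is a saddle. From a non-empty open set of initial conditions, NGD stays in $B_{3\sqrt k}(z^*)$ for time at least $p^{k-1}-1$.*

The choices $p=2$ and $k=2$ give the two claims of Main Result 3.

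### B. The Main Idea

Let $z=(x,y)$ and $z'=(x',y')$ lie in $\Omega$. Compare $f(z)$ with $f(x',y)$ by convexity, and $f(x',y)$ with $f(z')$ by concavity. This gives
$$I(z,z'):=\langle\nabla_xf(z),x-x'\rangle+\langle\nabla_yf(z'),y-y'\rangle-f(z)+f(z')\ \ge\ 0. \tag{4}$$

Suppose that $z'$ comes after $z$ on an NGD trajectory, and that the gradient norm reaches a record low at $z'$. Then the decrease of $f$ from $z$ to $z'$ is at least the second term of (4). The first term is therefore non-negative, which means that $x$ is not moving away from $x'$.

So, until the gradient norm reaches its minimum, the $x$-components of the record points behave as they would for a convex objective. After that time the same holds for the $y$-components, with time reversed. It remains to show that these projected records account for the whole length of the path.

## IV. The Length of Descent Paths

**Theorem 6** (Length Bound). *For every $d$ and every $c\in(0,1]$ there is a constant $C(d,c)$ with the following property. If $f$ satisfies Assumption 1, then every $c$-descent sequence and every $c$-descent curve has length at most $C(d,c)$ times its diameter.*

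For fixed $c$, the constant produced by the proof is doubly exponential in $d\log d$. Section V gives better constants for NGD itself.

**Remark 7** (Methods Covered). Solutions of (2) are $1$-descent curves. Away from critical points, Filippov solutions of $\dot z=-\operatorname{sign}\nabla f(z)$ are $d^{-1/2}$-descent curves.

If $\nabla f$ is $L$-Lipschitz, then a GD step within $\Omega$ with step size at most $1/L$ decreases $f$ by at least $\frac12\|\nabla f(z_k)\|\|z_{k+1}-z_k\|$. It also at most doubles the gradient norm, so it satisfies (3) with $c=1/4$. In particular, discrete NGD with step length $\alpha$ either leaves a ball $B_r(z^*)\subset\Omega$ or finds a point with $\|\nabla f\|<L\alpha$ within $1+2C(d,\frac14)r/\alpha$ iterations.

**Remark 8** (Changes of Coordinates). Let $\Psi$ be a $C^1$ diffeomorphism onto $\Omega$ such that $\Psi$ and $\Psi^{-1}$ are $K$-Lipschitz. It maps $c$-descent paths of $f\circ\Psi$ to $cK^{-2}$-descent paths of $f$. Hence Theorem 6 holds for $f\circ\Psi$ with constant $K^2C(d,cK^{-2})$. The convex and concave directions may therefore be oblique or curved. It was noted in [1] that a topological conjugacy of flows does not control length. Here it is enough to transform the function.

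**Remark 9** (The Maximum in (3)). The maximum cannot be replaced by $\|\nabla f(z_k)\|$. For $f(y)=-\cosh(Ky)$, the points $y_k=(-1)^k(1+k/N)$, $0\le k\le N$, satisfy the weaker condition with $c=1$ as soon as $\sinh(K/N)\ge4K$. Their length is at least $2N$ and their diameter is at most $4$.

## V. Fast Escape From Saddle Points

**Theorem 10** (Escape Time). *Let $f$ satisfy Assumption 1, and let $z:[0,T]\to B_r(z^*)\subset\Omega$ be a solution of (2).*

*(i) In all cases, $T\le16(\Lambda_m+\Lambda_n+4)\,r$.*

*(ii) If $f$ is a polynomial of degree at most $D$ and $B_{3r}(z^*)\subset\Omega$, then*
$$T\le C_D\sqrt d\;r,$$
*where $C_D$ depends only on $D$.*

*(iii) If $\mu\|a-b\|\le\|\nabla f(a)-\nabla f(b)\|\le L\|a-b\|$ for all $a,b\in B_r(z^*)$, with $\mu>0$, then*
$$T\le C\sqrt{1+\log(L/\mu)}\;r,$$
*where $C$ is an absolute constant.*

Part (i) says that, up to an absolute factor, the classical constants for convex problems in dimensions $m$ and $n$ also govern saddles. The hypothesis of (iii) holds if $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with an $L$-Lipschitz gradient.

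Theorem 10 concerns one uninterrupted stay. The escape time in [1] also counts later returns to the ball. The next theorem bounds that quantity, with no convexity assumption outside $\Omega$.

**Theorem 11** (Total Time Near a Saddle). *Let $f\in C^1(\mathbb R^d)$ satisfy Assumption 1 on a set $\Omega\supset B_{2r}(z^*)$. Then, for every solution of (2), the set $\{t:z(t)\in B_r(z^*)\}$ has Lebesgue measure at most $C(d)\,r$, where $C(d)$ depends only on $d$.*

**Remark 12** (Sharpness). By Example 4, parts (ii) and (iii) of Theorem 10 have the optimal order in $d$ (for $D\ge2$) and in $L/\mu$, respectively. We do not determine the best dependence on $D$, or the best constants in Theorems 6 and 11.

## VI. Finite-Time Convergence and Generic Escape

The bounds above allow NGD to stop at a critical point instead of leaving the ball. Part (ii) below shows that this is exceptional at an isolated saddle, even if the Hessian vanishes there.

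**Corollary 13.** *Let $f$ satisfy Assumption 1, let the closure of $B_r(z^*)$ lie in $\Omega$, and put $T^*=16(\Lambda_m+\Lambda_n+4)r$.*

*(i) By time $T^*$, every maximal solution of (2) that starts in $B_r(z^*)$ has left the ball or converged to a critical point.*

*(ii) Suppose also that $n\ge1$, that $\nabla f$ is locally Lipschitz, and that $z^*$ is the only critical point in the closed ball. Then, from almost every initial condition in $B_r(z^*)$, NGD leaves the ball by time $T^*$.*

## VII. Proofs of Main Results

### A. Basic Inequalities

By (4),
$$f(z)-f(z')\le\big(\|\nabla f(z)\|+\|\nabla f(z')\|\big)\|z-z'\|. \tag{5}$$
Let $S=(\nabla_xf,-\nabla_yf)$. Adding two copies of (4) gives the familiar monotonicity of $S$ [18]:
$$M(z,z'):=I(z,z')+I(z',z)=\langle S(z)-S(z'),z-z'\rangle\ge0. \tag{6}$$
Let $Q(x,y)=\|x\|^2-\|y\|^2$. Any two solutions $w,w'$ of (1) in $\Omega$ satisfy
$$\frac{d}{dt}Q(w-w')=-2M(w,w')\le0. \tag{7}$$

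We will repeatedly use the following *reversal*: replace $f$ by $-f$, exchange the roles of $x$ and $y$, and reverse time. This preserves Assumption 1, Definition 2 and equation (2).

### B. Two Lemmas

The first lemma concerns a chain of points, each of which lies outside the convex hull of its predecessors.

**Lemma 14.** *For every $m\ge0$ and $b\in(0,1]$ there is $\sigma=\sigma(m,b)>0$ with the following property. Let $p_0,\dots,p_N\in\mathbb R^m$, let $w_1,\dots,w_N>0$, and let $u_1,\dots,u_N\in\mathbb R^m$ have norm at most $1$. Suppose that*

*(a) $\|p_k-p_{k-1}\|\le w_{k-1}+w_k$ for $2\le k\le N$;*

*(b) $\langle u_k,p_k-p_i\rangle\ge b\,w_k$ for $0\le i<k\le N$.*

*Then $\sigma\sum_kw_k\le\max_k\|p_k-p_0\|$.*

*Proof.* We may assume $N\ge1$. Let $h_k(u)=\max_{0\le i\le k}\langle u,p_i\rangle$. For integers $0\le s<t\le N$, define
$$W(s,t)=\sum_{s<k\le t}w_k,\qquad U(s,t)=\operatorname{conv}\{u_k:s<k\le t\},\qquad\Delta(s,t)=\max_{U(s,t)}(h_t-h_s),$$
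and put $W(t,t)=0$. The quantity $\Delta$ does not decrease when the interval $(s,t]$ is enlarged. By (b), $\Delta(k-1,k)\ge bw_k$.

We prove the following claim by induction on $j=0,\dots,m$.

*Claim.* There are $\eta_j,\sigma_j\in(0,b]$, depending only on $j$ and $b$, such that $\Delta(s,t)\ge\sigma_jW(s,t)$ whenever $U(s,t)$ lies within distance $\eta_j$ of an affine subspace of dimension $j$.

The case $j=m$ proves the lemma, because $\Delta(0,N)\le\max_k\|p_k-p_0\|$.

For $j=0$, every $u_k$ with $s<k\le t$ is within $2\eta_0$ of $u_{s+1}$. By (a) and (b),
$$\langle u_{s+1},p_t\rangle-h_s(u_{s+1})\ge bw_{s+1}+\sum_{k=s+2}^t\big(bw_k-2\eta_0(w_{k-1}+w_k)\big)\ge(b-4\eta_0)W(s,t).$$
So we may take $\eta_0=b/8$ and $\sigma_0=b/2$.

Now let $j\ge1$, and set
$$\theta=\Big(\frac{\eta_{j-1}}{j+1}\Big)^j,\quad a=\frac{\sigma_{j-1}}2,\quad\varepsilon=\frac a6,\quad\zeta=\frac a2\,\varepsilon^j\theta,\quad\eta=\eta_j=\min\Big\{\frac{\eta_{j-1}}2,\frac\zeta8\Big\}.$$
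Suppose $U=U(s,t)$ lies within $\eta$ of a $j$-dimensional affine subspace $F$. Let $\pi$ be the orthogonal projection onto $F$. Normalize Lebesgue measure on $F$ so that a unit ball has volume $1$. Then $V=\pi U$ has volume at most $1$.

*Step 1: Splitting the interval.* A compact convex subset of $F$ with minimal width $\omega$ contains the ball of radius $\omega/(j+1)$ about its centroid. So if its volume is less than $\theta$, it lies within $\eta_{j-1}/2$ of a hyperplane of $F$. The induction hypothesis therefore applies to every subinterval $(e,e']$ of $(s,t]$ with $\operatorname{vol}\pi U(e,e')<\theta$.

Put $s_0=s$. Let $s_{i+1}\le t$ be the first index with $\operatorname{vol}\pi U(s_i,s_{i+1})\ge\theta$, as long as one exists. Let $\bar s$ be the last of the $s_i$. The induction hypothesis gives
$$\sigma_{j-1}W(\bar s,t)\le\Delta(s,t). \tag{8}$$
Consider one of the intervals $(e,e']=(s_i,s_{i+1}]$, and write $W=W(e,e')$. The induction hypothesis applies to $(e,e'-1]$, so
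$$\Delta(e,e')\ge\max\{\sigma_{j-1}W(e,e'-1),\,bw_{e'}\}\ge aW.$$

*Step 2: The hull grows in many directions.* By Step 1, there are $k\in(e,e']$ and $\bar u\in U(e,e')$ such that the concave function
$$\psi(u)=\langle u,p_k\rangle-h_e(u)$$
satisfies $\psi(\bar u)\ge aW$. For $e<l\le e'$, conditions (b) and (a) give $\psi(u_l)\ge\langle u_l,p_k-p_l\rangle\ge-2W$. By concavity,
$$\psi\ge(1-\varepsilon)aW-2\varepsilon W\ge\tfrac a2W\qquad\text{on }U':=(1-\varepsilon)\bar u+\varepsilon U(e,e'). \tag{9}$$
Moreover $U'\subset U$ and $\operatorname{vol}\pi U'\ge\varepsilon^j\theta$.

*Step 3: A potential.* Put $o_0=p_1$ and $o_N=p_N$. For $0<l<N$, use (a) to choose a point $o_l$ within $w_l$ of $p_l$ and within $w_{l+1}$ of $p_{l+1}$. For any $l<l'$, the polygon $o_l,p_{l+1},o_{l+1},\dots,p_{l'},o_{l'}$ has length at most $2W(l,l')$.

For $v\in V$ define
$$\phi_l(v)=\min\{h_l(u)-\langle u-v,o_l\rangle:\ u\in U,\ \pi u=v\}.$$
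This function is bounded and convex, hence integrable. Every $u$ in the minimum satisfies $\|u-v\|\le\eta$. Since $h_{e'}\ge h_e$ and $h_{e'}(u)\ge\langle u,p_k\rangle$, we have for all $v\in V$
$$\phi_{e'}(v)\ge\phi_e(v)-2\eta W\qquad\text{and}\qquad\phi_{e'}(v)\ge\langle v,p_k\rangle-2\eta W.$$
If $v=\pi u$ with $u\in U'$, then (9) gives
$$\phi_e(v)\le\langle v,p_k\rangle+\langle u-v,p_k-o_e\rangle-\tfrac a2W\le\langle v,p_k\rangle+2\eta W-\tfrac a2W.$$
Thus $\phi_{e'}-\phi_e\ge(\frac a2\mathbf 1_{\pi U'}-4\eta)W$ on $V$. The integral of the right-hand side is at least $(\zeta-4\eta)W\ge\zeta W/2$. Summing over the intervals $(s_i,s_{i+1}]$,
$$\int_V(\phi_{\bar s}-\phi_s)\ge\tfrac\zeta2W(s,\bar s).$$

For an upper bound, use a minimizer for $\phi_s(v)$ as a competitor for $\phi_{\bar s}(v)$. This gives
$$\phi_{\bar s}(v)-\phi_s(v)\le\Delta(s,t)+2\eta W(s,\bar s).$$
Since $\operatorname{vol}V\le1$ and $2\eta\le\zeta/4$, it follows that $\frac\zeta4W(s,\bar s)\le\Delta(s,t)$. Together with (8) and $\zeta\le\sigma_{j-1}$, this proves the claim with $\sigma_j=\zeta/5$. ∎

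Given positive numbers $\ell_0,\dots,\ell_{J-1}$, call an index $j$ a *peak* if $\ell_k\le(3/2)^{|k-j|}\ell_j$ for all $k$. A peak $j$ satisfies
$$\sum_{j\le k<i}\ell_k\le2\,(3/2)^{i-j}\ell_j\qquad(j<i\le J). \tag{10}$$

**Lemma 15.** *Let $q\ge1$ be an integer and let $A=5(3/2)^{2q}$. There is a set $\mathcal P$ of peaks, at mutual distance at least $q$, such that*
$$\sum_k\ell_k\le A\sum_{j\in\mathcal P}\ell_j,$$
*and such that $\sum_{j\le k\le j'}\ell_k\le A(\ell_j+\ell_{j'})$ for consecutive elements $j<j'$ of $\mathcal P$.*

*Proof.* Put $\beta=3/2$, and let $\mathcal P$ be a maximal set of peaks at mutual distance at least $q$. Fix $k$. An index $j^*$ that maximizes $\beta^{-|k-j|}\ell_j$ is a peak, by the triangle inequality. It also satisfies $\ell_k\le\beta^{-|k-j^*|}\ell_{j^*}$. Some $j\in\mathcal P$ is within $q$ of $j^*$, and then
$$\ell_k\le\beta^{2q-|k-j|}\ell_j.$$
This inequality persists if $j$ is replaced by any peak between $j$ and $k$. So $j$ may be taken to be the nearest element of $\mathcal P$ on one of the two sides of $k$. Both assertions now follow from $\sum_{i\in\mathbb Z}\beta^{-|i|}=5$. ∎

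### C. Proof of Theorem 6

Along a $c$-descent curve, $\|\nabla f\|$ is continuous and bounded away from zero. Every sufficiently fine partition of the curve therefore gives a $c/2$-descent sequence. So it suffices to treat a finite $c$-descent sequence $z_0,\dots,z_N$. Let $\rho$ be its diameter.

Put $G_k=\|\nabla f(z_k)\|$, and let $\tau$ be an index minimizing $G_k$. By reversal, it suffices to bound the length of $z_0,\dots,z_\tau$.

Set $t_0=0$. Let $t_{j+1}$ be the first index in $(t_j,\tau]$ at which $G\le G_{t_j}/2$, as long as one exists. Let $t_J$ be the last index obtained. Write
$$z_{t_j}=(x_j,y_j),\qquad\gamma_j=G_{t_j},\qquad u_j=\nabla_xf(z_{t_j})/\gamma_j.$$
For $j<J$, let $\ell_j>0$ be the length of the sequence from $t_j$ to $t_{j+1}$. Every step of this piece starts at a point where $G>\gamma_j/2$. Hence
$$f(z_{t_j})-f(z_{t_{j+1}})\ge\tfrac c2\gamma_j\ell_j. \tag{11}$$
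By (5), it follows that $\ell_j\le4\rho/c$. The same bound holds for the final piece from $t_J$ to $\tau$, because $G_\tau\le\gamma_J$. We may therefore assume $J\ge1$.

Choose $q$ with $2(3/4)^q\le c/4$, and take $\mathcal P$ and $A$ from Lemma 15. Let $j<i$ be elements of $\mathcal P$. We have $\gamma_i\le2^{j-i}\gamma_j$, and $f$ is non-increasing along the sequence. So (4), (11) and (10) give
$$\langle u_j,x_j-x_i\rangle\ge\tfrac c2\ell_j-2^{j-i}\|y_j-y_i\|\ge\tfrac c2\ell_j-2(3/4)^{i-j}\ell_j\ge\tfrac c4\ell_j.$$
Also, $\|x_j-x_{j'}\|\le A\ell_j+A\ell_{j'}$ for consecutive elements $j,j'$ of $\mathcal P$.

List the points $x_j$, $j\in\mathcal P$, in decreasing order of $j$. They satisfy the hypotheses of Lemma 14 with weights $A\ell_j$ and $b=c/(4A)$. The point with the largest index plays the role of $p_0$, and its $\ell_j$ is at most $4\rho/c$. Hence
$$\sum_{j<J}\ell_j\le A\sum_{j\in\mathcal P}\ell_j\le\frac{\rho}{\sigma(m,b)}+\frac{4A\rho}c.$$
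Since $A$ and $b$ depend only on $c$, the theorem follows. ∎

### D. Proof of Theorem 10

Put $G(t)=\|\nabla f(z(t))\|$, so that $\frac d{dt}f(z(t))=-G(t)$. Let $\tau$ minimize $G$ on $[0,T]$. By reversal, a bound for $\tau$ gives the same bound for $T-\tau$, with $n$ in place of $m$.

**Decomposition of the trajectory.** Fix $\lambda\in(0,\frac12]$ and put $\gamma_j=\lambda^jG(0)$. Let $J$ be the largest integer $j\ge0$ with $\gamma_j\ge4G(\tau)$, or $J=0$ if there is none. For $j\le J$, let $t_j\le\tau$ be the first time at which $G=\gamma_j$. Then $G\ge\gamma_j$ on $[0,t_j]$. Write
$$p_j=(x_j,y_j)=z(t_j),\qquad u_j=\nabla_xf(p_j)/\gamma_j,$$
and put $\ell_j=t_{j+1}-t_j$ for $j<J$.

Since $\lambda\gamma_J/4<G(\tau)\le\gamma_J$, inequality (5) gives $\frac14\lambda\gamma_J(\tau-t_J)\le4\gamma_Jr$. Therefore
$$\tau\le\frac{16r}\lambda+\sum_{j<J}\ell_j. \tag{12}$$
We may assume $J\ge1$.

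Reparametrize $z$ as a solution $w$ of (1). Apply (7) to $w(\cdot+h)$ and $w$, divide by $h^2$, and let $h\to0$. This shows that $Q(\nabla f)$ is non-increasing along the trajectory. For $t\le\tau$ we thus have $Q(\nabla f(z(t)))\ge-G(\tau)^2$, that is,
$$2\|\nabla_yf(z(t))\|^2\le G(t)^2+G(\tau)^2.$$
In particular, $\|\nabla_yf(p_i)\|\le\frac34\gamma_i$ for $i\le J$.

For $t\le t_i$ we have $\|y(t)-y_i\|\le t_i-t$. So (4) yields
$$\langle\nabla_xf(z(t)),x(t)-x_i\rangle\ge\int_t^{t_i}\big(G-\tfrac34\gamma_i\big)\ge\frac14\int_t^{t_i}G.$$
This has three consequences.

First, $\|x(t)-x_i\|$ is non-increasing on $[0,t_i]$. Hence $x_0,\dots,x_J$ is self-contracted.

Second, taking $t=t_j$ and $i=j+1$,
$$\langle u_j,x_j-x_{j+1}\rangle\ge\tfrac\lambda4\ell_j. \tag{13}$$

Third, taking $i=J$ and $t\in[t_j,t_{j+1}]$,
$$-\frac d{dt}\,\frac12\|x(t)-x_J\|^2\ge\frac{\gamma_{j+1}(t_{j+1}-t)}{4G(t)}.$$
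By (5), $\int_{t_j}^{t_{j+1}}G\le2\gamma_j\ell_j$. The Cauchy–Schwarz inequality then gives
$$\int_{t_j}^{t_{j+1}}\frac{t_{j+1}-t}{G(t)}\,dt\ge\frac{(\frac23\ell_j^{3/2})^2}{2\gamma_j\ell_j}=\frac{2\ell_j^2}{9\gamma_j}.$$
So $\frac12\|x-x_J\|^2$ decreases by at least $\lambda\ell_j^2/18$ on the $j$th piece. Its initial value is at most $2r^2$, and therefore
$$\sum_{j<J}\ell_j^2\le\frac{36r^2}\lambda. \tag{14}$$

**Proof of (i).** Take $\lambda=\frac12$. By (13) and self-contraction,
$$\sum_j\ell_j\le8\sum_j\|x_j-x_{j+1}\|\le16\Lambda_mr.$$
By (12), $\tau\le16(\Lambda_m+2)r$. Adding the bound for $T-\tau$ proves (i).

For the other two parts we use an elementary fact. Suppose positive numbers $a_j$ satisfy $\sum a_j^2\le R^2$, and at most $\nu$ of them lie in any interval $(\delta,2\delta]$. Then
$$\sum_ja_j\le3\sqrt\nu\,R. \tag{15}$$
Indeed, the terms larger than $\delta_0=R/\sqrt\nu$ contribute at most $R^2/\delta_0$, and the others at most $2\nu\delta_0$.

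**Proof of (iii).** Take $\lambda=\frac12$. The upper Lipschitz bound gives $\ell_j\ge\gamma_j/(2L)$. The lower one, together with (13), gives $\ell_j\le8\|p_j-p_{j+1}\|\le12\gamma_j/\mu$. Hence at most $1+\log_2(48L/\mu)$ of the $\ell_j$ lie in any interval $(\delta,2\delta]$. Now apply (12), (14) and (15).

Part (ii) needs one more lemma. From here to the end of this subsection, $C$ denotes constants that depend only on $D$. Every polynomial $P$ of one variable and degree at most $k\le D$ satisfies
$$|P(\xi)|\le C\max\{1,|\xi|\}^k\max_{[0,1]}|P|,\qquad|P(1)-P(0)|\le\frac C\Xi\max_{[0,\Xi]}|P|\quad(\Xi\ge1). \tag{16}$$
Both inequalities follow from the equivalence of norms on the space of such polynomials, the second after rescaling $[0,\Xi]$ to $[0,1]$.

**Lemma 16.** *Under the hypotheses of Theorem 10(ii), there is $C_0\ge1$, depending only on $D$, with the following property. If $a,b,b'\in B_r(z^*)$, $\Xi\ge1$ and $\Xi\|b'-b\|\le2r$, then for $0\le\xi\le\Xi$,*
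$$M\big(a,\,b+\xi(b'-b)\big)\le C_0\big(M(a,b)+\Xi^DM(b,b')\big).$$
*In particular, $M(a,b')\le C_0\big(M(a,b)+M(b,b')\big)$.*

*Proof.* Put $\Phi(v)=M(b+v,b)$. For $\|v\|,\|w\|\le2r$, the points $b\pm v$ and $b\pm w$ lie in $\Omega$. Expand the inner product in (6) and sum over the four choices of signs. The cross terms cancel, leaving
$$\sum_{\pm,\pm}M(b\pm v,b\pm w)=2\big(\Phi(v)+\Phi(-v)+\Phi(w)+\Phi(-w)\big).$$
Each term on the left is non-negative, so the right-hand side bounds $M(b+v,b+w)$.

The polynomial $P(s)=\langle S(b+sv)-S(b),v\rangle$ has degree at most $D-1$. By (6) it is non-decreasing on $[0,1]$, where it goes from $0$ to $\Phi(v)$. By (16),
$$\Phi(sv)=sP(s)\le C\max\{1,|s|\}^D\Phi(v).$$
Take $v=a-b$ and $w=\xi(b'-b)$ in the identity. The last estimate gives $\Phi(\pm v)\le CM(a,b)$ and $\Phi(\pm w)\le C\,\Xi^DM(b,b')$. ∎

**Proof of (ii).** Take $\lambda=1/(3C_0)$. Fix $\delta>0$. Let $\mathcal J$ be the set of peaks $j$ with $\ell_j\in(\delta,2\delta]$, and let $\nu$ be its size. We will show that
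$$\nu\le Cm. \tag{17}$$
By (14), (15) and Lemma 15 with $q=1$, this gives $\sum_j\ell_j\le C\sqrt m\,r$. Part (ii) then follows from (12). Note that $m\ge1$, by (13).

Let $j<i$ be elements of $\mathcal J$. For every $k<J$ we have $M(p_k,p_{k+1})\le2\gamma_k\ell_k$. Iterate the last assertion of Lemma 16, and use the peak property and the choice of $\lambda$. This gives
$$M(p_j,p_i)\le\sum_{j\le k<i}C_0^{\,k-j+1}\,2\gamma_k\ell_k\le2C_0\gamma_j\ell_j\sum_{k\ge j}2^{j-k}\le C\gamma_j\delta.$$

Put $v=p_{i+1}-p_i$, which is non-zero, and let
$$\Xi=\min\{\lambda^{-(i-j)/D},\ 2r/\|v\|\}\ge1.$$
The function $P(\xi)=I(p_j,p_i+\xi v)$ is a polynomial of degree at most $D$. By (4), (6) and Lemma 16, for $0\le\xi\le\Xi$,
$$0\le P(\xi)\le M(p_j,p_i+\xi v)\le C(\gamma_j\delta+\Xi^D\gamma_i\delta)\le C\gamma_j\delta.$$
Since $\|v\|\le2\delta$, the second inequality in (16) gives
$$|P(1)-P(0)|\le C\gamma_j\delta\big(\lambda^{(i-j)/D}+\delta/r\big).$$

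On the other hand, the definition of $I$ gives
$$\begin{aligned}P(1)-P(0)={}&\gamma_j\langle u_j,x_i-x_{i+1}\rangle+\big(f(p_{i+1})-f(p_i)\big)\\&+\langle\nabla_yf(p_{i+1}),y_j-y_{i+1}\rangle-\langle\nabla_yf(p_i),y_j-y_i\rangle.\end{aligned}$$
By (5) and (10), each of the last three terms has absolute value at most $C\gamma_i(3/2)^{i-j}\delta$. Since $\lambda\le\frac13$, this is at most $C\gamma_j2^{j-i}\delta$.

Set $e_i=(x_i-x_{i+1})/\delta$ for $i\in\mathcal J$, so that $\|e_i\|\le2$. We have shown that
$$|\langle u_j,e_i\rangle|\le C\big(2^{-(i-j)/D}+\delta/r\big)\qquad(j<i\text{ in }\mathcal J).$$
By (14), $\nu\delta^2\le Cr^2$. Hence, for $j\in\mathcal J$, the $m\times m$ matrix
$$\Sigma_j=\mathrm{Id}+\sum_{i\in\mathcal J,\ i>j}e_ie_i^{\mathsf T}$$
satisfies $u_j^{\mathsf T}\Sigma_ju_j\le C$. By (13), $\langle u_j,e_j\rangle\ge\lambda/4$. The Cauchy–Schwarz inequality now gives
$$e_j^{\mathsf T}\Sigma_j^{-1}e_j\ge\frac{\langle u_j,e_j\rangle^2}{u_j^{\mathsf T}\Sigma_ju_j}\ge c_1,$$
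where $c_1>0$ depends only on $D$.

Adding $e_je_j^{\mathsf T}$ to $\Sigma_j$ therefore multiplies its determinant by at least $1+c_1$. Do this for all $j\in\mathcal J$ in decreasing order, and apply the arithmetic–geometric mean inequality to the eigenvalues of the final matrix:
$$(1+c_1)^\nu\le\det\Big(\mathrm{Id}+\sum_{j\in\mathcal J}e_je_j^{\mathsf T}\Big)\le\Big(1+\frac{4\nu}m\Big)^m.$$
Thus $(1+c_1)^{\nu/m}\le1+4\nu/m$, which forces $\nu/m\le C$. This proves (17) and completes the proof of Theorem 10. ∎

### E. Proof of Theorem 11

Rescale so that $r=1$, and restrict the solution to a compact time interval. By Theorem 10(i), each uninterrupted stay in $B_2(z^*)$ lasts at most $T_0=32(\Lambda_m+\Lambda_n+4)$.

Each stay that meets $B_1(z^*)$, except possibly the last, contains a compact arc whose endpoints are at distance at least $1$. Let $\Gamma_1,\dots,\Gamma_N\subset B_2(z^*)$ be these arcs, in order of time. It suffices to bound $N$ in terms of $d$.

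Let $\varepsilon_i$ be the minimum of $\|\nabla f\|$ on $\Gamma_i$. Let $E_i$ be the decrease of $f$ along $\Gamma_i$, so that $E_i\ge\varepsilon_i$. After discarding at most half of the arcs, and applying the reversal if necessary, we may assume that $\varepsilon_N$ is the smallest of the $\varepsilon_i$.

For $i<N$, apply (5) to the points of $\Gamma_i$ and $\Gamma_N$ where these minima are attained. Since $f$ decreases along the whole solution,
$$R_i:=\sum_{i<k<N}E_k\le8\varepsilon_i\le8E_i.$$
Hence $R_{i-1}=R_i+E_i\ge\frac98R_i$ for $1<i<N$. It follows that
$$E_l\le R_{l-1}\le8\,(8/9)^{l-1-i}\varepsilon_i\qquad(i<l<N).$$

Let $\theta=10^{-3}$, and choose an integer $q\ge1$ with $8(8/9)^{q-1}\le\theta^2/T_0$. Suppose $N$ exceeds a sufficiently large constant depending on $d$. By the pigeonhole principle, there are multiples $i<l<N$ of $q$ such that the initial points of $\Gamma_i$ and $\Gamma_l$ are within $\theta$ of each other, and so are their terminal points.

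Then $E_l\le\theta^2\varepsilon_i/T_0$. So the initial and terminal portions of $\Gamma_l$ of length $\theta$ contain points $a$ and $b$, respectively, at which $\|\nabla f\|\le\theta\varepsilon_i/T_0$. Let $\Gamma_i$ run from $a'$ to $b'$. Then $\|a-a'\|\le2\theta$ and $\|b-b'\|\le2\theta$. Write $x_a$ for the $x$-component of $a$, and similarly for the other points.

For $z\in\Gamma_i$ we have $f(z)\ge f(a)$. So (4) and (6) give
$$\langle\nabla_xf(z),x-x_a\rangle\ge-4\|\nabla f(a)\|,\qquad\langle S(z),z-b\rangle\ge-4\|\nabla f(b)\|.$$
Thus $\|x-x_a\|^2$ and $Q(z-b)$ both have derivative at most $8\theta/T_0$ along $\Gamma_i$. Each increases by at most $8\theta$, so
$$\|x_{b'}-x_a\|^2\le4\theta^2+8\theta\le9\theta,\qquad Q(a'-b)\ge Q(b'-b)-8\theta\ge-9\theta.$$
The first inequality gives $\|x_{a'}-x_b\|\le3\sqrt\theta+4\theta<0.1$. The second then gives
$$\|a'-b\|^2=2\|x_{a'}-x_b\|^2-Q(a'-b)<0.03.$$
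This contradicts $\|a'-b\|\ge1-2\theta$. ∎

### F. Proof of Corollary 13

By Theorem 10(i), a maximal solution that has not left the ball by time $T^*$ is defined on an interval $[0,T)$ with $T\le T^*$. It has unit speed, so it converges to a point of the closed ball. That point is critical, since otherwise the solution could be extended. This proves (i).

In case (ii), every such solution converges to $z^*$. The corresponding solution of (1) cannot reach $z^*$ in finite time, by uniqueness. So it exists for all positive times and tends to $z^*$.

For two such solutions $w,w'$ of (1), the function $Q(w-w')$ is non-increasing by (7) and tends to $0$. It is therefore non-negative at time $0$. This means that the initial conditions satisfy $\|y_0-y_0'\|\le\|x_0-x_0'\|$. All these initial conditions thus lie on the graph of a Lipschitz function of $x$. Since $n\ge1$, this graph has measure zero. ∎

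### G. Proof of Proposition 5

Let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$. For $\delta>0$ and $u\in\mathbb R^k$, put
$$g(u)=\delta(u_1-1)^2+\sum_{i<k}\big(u_{i+1}-\mathsf T_p(u_i)\big)^2.$$
For $p=2$ this is Nesterov's Chebyshev–Rosenbrock function, whose long descent paths are studied in [19].

The sublevel sets of $g$ are compact. Solving $\partial_ig=0$ for $i=k,k-1,\dots,1$ in turn shows that the only critical point is $\mathbf 1=(1,\dots,1)$. Hence every GD trajectory of $g$ converges to $\mathbf 1$.

Start at the point with $u_1=-1$ and $u_{i+1}=\mathsf T_p(u_i)$, where $g=4\delta$. Put $N=p^{k-1}$, and stop at the first time when $u_1=\cos(\pi/N)$. Up to this finite time, $u_1\in[-1,1]$ and $|u_{i+1}-\mathsf T_p(u_i)|\le2\sqrt\delta$. For small $\delta$ it follows that
$$|u_i-\mathsf T_{p^{i-1}}(u_1)|\le\t\frac14\qquad(1\le i\le k).$$
In particular, $\|u-\mathbf 1\|\le\frac94\sqrt k$. The coordinate $u_1$ passes through the points $\cos(\pi j/N)$ for $j=N,\dots,1$, where $\mathsf T_N$ alternates between $1$ and $-1$. So the variation of $u_k$ is at least $\frac32(N-1)$.

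Now define, for $(u,v)\in\mathbb R^k\times\mathbb R^k$,
$$f(u,v)=g(u)+\varepsilon\langle u-\mathbf 1,v\rangle,\qquad\nabla^2f=\begin{pmatrix}\nabla^2g&\varepsilon\,\mathrm{Id}\\\varepsilon\,\mathrm{Id}&0\end{pmatrix}.$$
For $\varepsilon>0$ the Hessian determinant equals $(-\varepsilon^2)^k$. The Hessian is indefinite, since it is invertible and has a zero diagonal block. The only critical point is $z^*=(\mathbf 1,0)$, which is therefore a non-degenerate saddle.

Solutions of (1) depend continuously on $\varepsilon$ and on the initial condition over a finite time interval. So, for small $\varepsilon>0$, every GD trajectory of $f$ that starts near $(u(0),0)$ has an initial arc of length greater than $N-1$ inside $B_{3\sqrt k}(z^*)$. NGD traverses this arc at unit speed. ∎
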